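# Bandit Learning of Welfare-Optimal Stable Matchings under Gross Substitutes

Claude

*Autonomous unpublished manuscript*

## Abstract

Hospitals, schools and firms are matched to groups of partners, and they often learn what a group is worth only by trying it. Stable matchings that maximize utilitarian or Rawlsian welfare are known to be learnable in one-to-one markets. With groups there are exponentially many unknown utilities. Welfare is also no longer a sum over matched pairs, so the classical algorithms do not apply even when utilities are known.

We solve both problems for many-to-many markets with gross substitutes utilities. The key is a structure theorem: *on the lattice of stable matchings, every participant's utility is linear.* Hence one minimum cut finds a utilitarian-optimal stable matching. We then give polynomial-time bandit algorithms that play only $O(\log T)$ unstable matchings and have welfare regret $O(\log T)$, with factors polynomial in the market size and the inverse gaps. They cover utilitarian welfare in many-to-many markets and Rawlsian welfare in many-to-one markets. In many-to-many markets the Rawlsian problem is NP-hard, but its long-run version has $\tilde O(\sqrt T)$ regret. Finally, we give sample complexity bounds that allow ties, and exponential lower bounds that mark the limits of these results.

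## 1 Introduction

Matching markets assign doctors to hospitals, students to schools and workers to firms. Their basic requirement is stability: no two participants should gain by leaving the assignment and matching with each other (Gale and Shapley, 1962). On online platforms preferences must be learned from experience, which has led to a literature on bandit learning in matching markets (Das and Kamenica, 2005; Liu et al., 2020).

Much of that literature seeks the stable matching that is best for one side, and therefore worst for the other. Hosseini and Zhang (2024) asked instead for the stable matching with the largest sum of utilities (*utilitarian*) or the largest minimum utility (*Rawlsian*). They gave algorithms for one-to-one markets with strict preferences. Their open directions were many-to-one markets, sample complexity and ties.

Once a firm hires a team, the value of a worker depends on who else is hired. The standard model of this dependence is the *gross substitutes* condition of Kelso and Crawford (1982). It covers quotas, matroid constraints, diminishing returns to workers of one type, and the assignment of workers to posts. Two obstacles arise in this model. First, the utilities cannot be learned: even matroid rank functions cannot be approximated well from polynomially many samples (Balcan and Harvey, 2011). Second, the classical welfare algorithm of Irving et al. (1987) needs an objective that is a sum over pairs.

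The following example shows the phenomenon that lets us get around both obstacles.

**Example 1.** Arm $b$ has two posts and assigns its agents to them optimally. Agents $a_1,\dots,a_4$ are worth $(4,1),(7,2),(1,3),(2,5)$ in the two posts. Everyone else takes one partner. Arm $c_1$ values $a_1,a_2$ at $8,6$, and arm $c_2$ values $a_3,a_4$ at $8,7$. Agents $a_1,a_3$ value $b$ at 8 and their other arm at 6. For $a_2,a_4$ these values are reversed. There are four stable matchings.

| Team of $b$ | $a_1a_3$ | $a_2a_3$ | $a_1a_4$ | $a_2a_4$ |
|---|---|---|---|---|
| Utility of $b$ | 7 | 10 | 9 | 12 |
| Total welfare | 52 | 53 | 51 | 52 |

The utility of $b$ is not additive, since the teams $a_1a_2$ and $a_3a_4$ are worth $8+6\ne 7+12$. On stable teams, however, it behaves additively: $7+12=10+9$.

**Our contributions.**

1. We prove that this identity holds for every participant in every gross substitutes market (Theorem 1). To our knowledge, this gives the first polynomial-time algorithm for utilitarian-optimal stable matching in this model, even with known utilities (Corollary 1). Rawlsian-optimal stable matching is polynomial in many-to-one markets and NP-hard in many-to-many markets.
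2. We learn the stable matchings without learning the utility functions, and then maximize welfare as a linear bandit. Regret and the number of unstable rounds are logarithmic in $T$ and polynomial in all other parameters (Theorems 2 and 3). For comparison, the one-to-one bounds of Hosseini and Zhang grow as $\log T\log\log T$ and contain a term doubly exponential in the inverse gap.
3. We give polynomial sample complexity bounds that allow ties. We also show that the preference gap in our regret bounds is inverse polynomial after a small random perturbation (Theorems 5 and 6).
4. Learning takes exponentially many rounds if gross substitutes is weakened to substitutable choices, or if one must compete with matchings whose stability rests on ties (Theorem 4).

We have not optimized the dependence on the market size, and we do not claim that it is tight.

### 1.1 Related Work

Irving et al. (1987) and Gusfield (1987) solved the two welfare problems in one-to-one markets. Stable matchings exist under gross substitutes (Eguchi et al., 2003). With strict choices they form a distributive lattice (Alkan, 2002; Fleiner, 2003; Murota and Yokoi, 2015). Faenza and Zhang (2023) and Karzanov (2025) use rotation posets to optimize *sums of pair weights* in such models. Our lattice arguments adapt the fixed-point method of Fleiner (2003) and Hatfield and Milgrom (2005). The new structural fact is that the nonadditive utilities themselves are linear on the lattice.

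Kong and Li (2023) obtain logarithmic agent-optimal regret in one-to-one markets. Wang et al. (2022) and Kong and Li (2024) study many-to-one markets in which the arms know their preferences. Basu (2025), Athanasopoulos et al. (2026) and Liu et al. (2026) certify stability from partial information on both sides of a one-to-one market. None of these works learns utilities over groups or maximizes two-sided welfare.

Our treatment of uncertain comparisons follows algorithms for super-stability (Irving, 1994; Kamiyama, 2020), which Basu (2025) brought to bandits. The robustness of greedy maximization for a single gross substitutes function is due to Oki and Sakaue (2024). Our exploitation phase uses ideas of Dani et al. (2008), Abbasi-Yadkori et al. (2011) and Agrawal and Devanur (2014).

## 2 Preliminary

**Problem setup.** A market has agents $\mathcal N$, arms $\mathcal K$ and possible pairs $E\subseteq\mathcal N\times\mathcal K$. There are $n$ participants and $m=|E|$ pairs. Let $E_v$ be the set of pairs containing $v$, and write $X_v=X\cap E_v$. We assume $1\le|E_v|\le d$, so $n\le 2m$.

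A *bundle* of $v$ is a subset of $E_v$. Feasibility of a bundle is known and can be tested efficiently. Singletons and subsets of feasible bundles are feasible, and feasible bundles have size at most $q$. The utility $\mu_v$ takes values in $[0,1]$ on feasible bundles and equals $-\infty$ elsewhere. The market is *many-to-one* if every agent can hold at most one pair.

Each $f=\mu_v$ is *gross substitutes*, in the equivalent form known as M$^\natural$-concavity (Fujishige and Yang, 2003). For feasible $X,Y$ and $e\in X\setminus Y$, there is $e'\in(Y\setminus X)\cup\{\varnothing\}$ with
$$f(X)+f(Y)\le f(X-e+e')+f(Y+e-e').\tag{1}$$
Adding or removing $\varnothing$ does nothing. Property (1) is preserved when an additive function is added to $f$. By Murota and Shioura (1999, Theorem 4.2), it implies that for feasible $X,Y$ with $|X|<|Y|$, some $e\in Y\setminus X$ satisfies
$$f(X)+f(Y)\le f(X+e)+f(Y-e).\tag{2}$$

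**Stable matching.** A *matching* is a set $X\subseteq E$ with every $X_v$ feasible. The *gain* of $v$ at $e\in E_v$ is
$$\mu_v(X_v-e)-\mu_v(X_v)\ \text{ if } e\in X,\qquad \max_{e'\in X_v\cup\{\varnothing\}}\mu_v(X_v+e-e')-\mu_v(X_v)\ \text{ if } e\notin X.$$
The matching has *margin* $\gamma$ if the gain is at most $-\gamma$ at both endpoints of each pair in $X$, and at some endpoint of each pair outside $X$. Let $\mathcal M_\gamma$ be the set of such matchings. The *stable* matchings are $\mathcal M=\mathcal M_0$, and the *$\varepsilon$-stable* matchings are $\mathcal M_{-\varepsilon}$.

A *state* is a pair $Z=(R,P)$ with $R\subseteq P\subseteq E$. We think of $P$ as the proposed pairs and $R$ as the rejected ones, and put $X(Z)=P\setminus R$. The state gives each agent the *menu* $S_a=E_a\setminus R$ and each arm the menu $S_b=E_b\cap P$. Unions, intersections and inclusions of states are componentwise.

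For $\beta\ge0$, a state is a *$\beta$-certificate* if $X=X(Z)$ is a matching and
$$\mu_v(X_v)\ge\mu_v(Y)+\beta\quad\text{for every } v \text{ and every } Y\subseteq S_v \text{ other than } X_v.$$

**Lemma 1.** *For $\beta\ge0$, we have $X\in\mathcal M_\beta$ if and only if $X=X(Z)$ for some $\beta$-certificate $Z$.*

The *advantage* of a pair $e$ in a menu $S\ni e$ is
$$\partial_v(S,e)=\max_{e\in Y\subseteq S}\mu_v(Y)-\max_{Y\subseteq S-e}\mu_v(Y).$$
For $\beta>0$, a state is a $\beta$-certificate exactly when, for every $v$, the advantages in $S_v$ are at least $\beta$ on $X_v$ and at most $-\beta$ on $S_v\setminus X_v$. This is because every other bundle disagrees with $X_v$ on some pair.

**Lemma 2.** *(a) If $e\in S\subseteq S'$, then $\partial_v(S',e)\le\partial_v(S,e)$.*

*(b) Let $p\le p'$ be price vectors, and suppose $f-p$ and $f-p'$ have unique maximizers $X$ and $X'$. Then $|X'|\le|X|$, and $X'$ contains every $e\in X$ with $p_e=p'_e$.*

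Both lemmas are standard in substance, and Appendix A proves them. Part (b) covers deleting pairs from a menu, which amounts to giving them a large price.

**Rewards and Bandits.** All utilities are unknown. In each round $t\le T$, where $T\ge2$, a platform chooses a matching $X_t$. For every $v$ it observes $\mu_v((X_t)_v)$ plus noise that is zero-mean and 1-subgaussian given the past. We write $\mathrm{Unst}(T)$ for the expected number of rounds with $X_t\notin\mathcal M$. This quantity must be bounded along with regret, since unstable matchings can have higher welfare than all stable ones.

## 3 Learning Utilitarian-Optimal Stable Matching

Section 3.1 proves the structure theorem and treats known utilities. Sections 3.2 and 3.3 give the learning algorithm and its analysis.

### 3.1 Utilitarian-Optimal Stable Matching

**Definition 3.1.** The utilitarian welfare of $X$ is $W(X)=\sum_v\mu_v(X_v)$. A *utilitarian-optimal stable matching* maximizes $W$ over $\mathcal M$.

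Call a state *$\beta$-closed* if $\partial_a(S_a,e)\le-\beta$ for every $e=ab\notin P$, and $\partial_b(S_b,e)\ge\beta$ for every $e=ab\in X(Z)$. These are half of the conditions for a certificate. Inside another certificate, they imply the other half.

**Lemma 3.** *Let $\beta>0$. If a $\beta$-closed state $Z$ is contained in a $\beta$-certificate $Z^*$, then $Z$ is a $\beta$-certificate, and $|X(Z)_v|=|X(Z^*)_v|$ for all $v$.*

*Proof.* Write $X=X(Z)$ and $X^*=X(Z^*)$. Let $g_v$ be the largest utility available in $S_v$. For each $v$, choose any $Y_v\subseteq S_v$ with $\mu_v(Y_v)>g_v-\beta$.

For an agent $a$, closedness gives $Y_a\subseteq X_a$. Also $X^*_a\subseteq S^*_a\subseteq S_a$. If $|Y_a|<|X^*_a|$, then (2) gives
$$\mu_a(Y_a)+\mu_a(X_a^*)\le\mu_a(Y_a+e)+\mu_a(X_a^*-e)\le g_a+\mu_a(X_a^*)-\beta,$$
a contradiction. So $|Y_a|\ge|X_a^*|$.

For an arm $b$, closedness gives $Y_b\supseteq X_b$. Also $S_b\subseteq S_b^*$. If $|Y_b|>|X_b^*|$, then (2) gives
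$$\mu_b(X_b^*)+\mu_b(Y_b)\le\mu_b(X_b^*+e)+\mu_b(Y_b-e)\le\mu_b(X_b^*)-\beta+g_b,$$
again a contradiction. So $|Y_b|\le|X_b^*|$. Therefore
$$|X^*|\le\sum_a|Y_a|\le|X|\le\sum_b|Y_b|\le|X^*|.$$
Equality holds throughout, so $Y_v=X_v$ and $|X_v|=|X_v^*|$. Since the $Y_v$ were arbitrary, every other bundle in $S_v$ has utility at most $g_v-\beta$. ∎

The next lemma is the step from choices to utilities.

**Lemma 4.** *Let $f$ be gross substitutes. Suppose the menus $S$, $S'$, $S\cap S'$, $S\cup S'$ have unique best bundles $X$, $X'$, $X^\cap$, $X^\cup$. If $|X^\cap|=|X'|$ and $X^\cap\subseteq X\cup X'$, then*
$$f(X)+f(X')=f(X^\cap)+f(X^\cup).$$

*Proof.* Adding a small generic additive function preserves the four best bundles. By continuity, we may therefore assume that feasible bundles have distinct values.

Charge a price $t\ge0$ for each pair in $A=S\setminus S'$. For all but finitely many $t$, there are unique best bundles $G_t$ in $S$ and $H_t$ in $S\cup S'$. The optimal net utilities are continuous and piecewise linear in $t$, with slopes $-|G_t\cap A|$ and $-|H_t\cap A|$. For large $t$ no pair of $A$ is used. Hence
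$$f(X)-f(X^\cap)=\int_0^\infty|G_t\cap A|\,dt,\qquad f(X^\cup)-f(X')=\int_0^\infty|H_t\cap A|\,dt.$$
It suffices to show that $G_t\cap A=H_t\cap A$. Lemma 2(b) gives
$$H_t\cap S\subseteq G_t,\quad |G_t|\le|H_t|,\quad H_t\cap S'\subseteq X',\quad X\cap S'\subseteq G_t,\quad X'\cap S\subseteq X^\cap.$$

Let $B=X^\cap\setminus X'$ and $C=X'\setminus S$. The last inclusion gives $C=X'\setminus X^\cap$, so $|B|=|C|$. By hypothesis $B\subseteq X\cap S'$, and so $B\subseteq G_t$. Since $B\subseteq S'\setminus X'$, it is disjoint from $H_t$. Finally, $H_t\setminus S\subseteq C$. Thus
$$H_t\subseteq(G_t\setminus B)\cup C.$$
The right side has $|G_t|\le|H_t|$ elements, so the two sides are equal. Neither $B$ nor $C$ meets $A$, which completes the proof. ∎

Write $u_v(Z)=\mu_v(X(Z)_v)$.

**Theorem 1 (Linearity).** *Let $\beta>0$, and let $Z,Z'$ be $\beta$-certificates. Then $Z\cap Z'$ and $Z\cup Z'$ are $\beta$-certificates, and every participant $v$ satisfies*
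$$u_v(Z)+u_v(Z')=u_v(Z\cap Z')+u_v(Z\cup Z').\tag{3}$$

*Proof.* In $Z\cap Z'$ the agents have larger menus and the arms have smaller menus than in $Z$ or $Z'$. A pair outside $P\cap P'$ lies outside $P$ or outside $P'$, so its agent's advantage is at most $-\beta$ by Lemma 2(a). A pair in $X(Z\cap Z')$ lies in $X(Z)$ or in $X(Z')$, so its arm's advantage is at least $\beta$. Thus $Z\cap Z'$ is $\beta$-closed, and Lemma 3 makes it a $\beta$-certificate.

Exchanging the two sides and replacing $(R,P)$ by $(E\setminus P,E\setminus R)$ preserves menus and matchings, and turns unions into intersections. So $Z\cup Z'$ is also a $\beta$-certificate.

The four menus of $v$ have the form $S,S',S\cap S',S\cup S'$. Their best bundles are unique and, by Lemma 3, have equal size. Both $X(Z\cap Z')$ and $X(Z\cup Z')$ are contained in $X(Z)\cup X(Z')$. Lemma 4 now gives (3). ∎

If every menu has a unique best bundle, then every 0-certificate is a $\beta$-certificate for some $\beta>0$. In that case Theorem 1 covers all stable matchings.

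**Rotations.** Let $\mathcal L$ be the lattice generated by a nonempty list of $\beta$-certificates under union and intersection. View states as subsets of two copies of $E$, and let $Z^0$ be the intersection of the list. For each element $z\notin Z^0$ that occurs in the list, let $Z^z$ be the intersection of the listed states containing $z$. Elements with the same $Z^z$ form a *rotation*, and rotations are ordered by inclusion of the sets $Z^z$.

By Birkhoff's representation, the members of $\mathcal L$ are exactly the unions of $Z^0$ with a down-closed set of rotations. There are at most $m$ rotations, because a $\beta$-certificate is determined by $R$, which must therefore grow along a chain.

Let $x(Z)\in\{0,1\}^D$, with $D\le m+1$, consist of a constant 1 and the indicators of the rotations in $Z$. Suppose a rotation $\rho$ can be added to a down-closed set $I$. Applying (3) to $I$ and the down-closure of $\rho$ shows that the change in $u_v$ does not depend on $I$. Hence there are vectors $\theta_v$ with
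$$u_v(Z)=\langle\theta_v,x(Z)\rangle\quad\text{for all }Z\in\mathcal L,\qquad\|\theta_v\|_1\le2.\tag{4}$$
The norm bound holds because $u_v\in[0,1]$ is monotone along a maximal chain: agents' menus shrink and arms' menus grow. Any linear function of $x(Z)$ can be maximized over $\mathcal L$ by one minimum cut (Picard, 1976).

**Computing a Utilitarian-Optimal Stable Matching.** It remains to find generators of the lattice. We allow errors from the start, since the learning algorithm uses the same procedure. The next lemma is proved in Appendix A.

**Lemma 5.** *All advantages in one menu can be computed to within $6q\xi$ from at most $6qd$ adaptively chosen bundle values, each known to within $\xi$.*

> **Algorithm 1: Lattice Algorithm**, with precision $\gamma>0$.
>
> At every state visited, obtain estimates $\hat\partial_v(S_v,e)$ for all $v$ and all $e\in S_v$. Reuse them when a menu recurs.
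>
> 1. For each *seed* $F\subseteq E$ with $|F|\le1$, start from $R=P=F$ and alternate two steps until nothing changes.
>    - *Propose:* add to $P$ every $e=ab\notin P$ with $\hat\partial_a(S_a,e)>-\gamma/2$.
>    - *Reject:* add to $R$ every $e=ab\in P\setminus R$ with $\hat\partial_b(S_b,e)<\gamma/2$.
> 2. Keep a final state if, for all $v$, the estimates are at least $\gamma/4$ on $X_v$ and at most $-\gamma/4$ on $S_v\setminus X_v$.
> 3. Return the lattice $\mathcal L$ generated by the kept states, represented by its rotations. Report *complete* if every estimate had absolute value at least $\gamma/2$.

Write $X(\mathcal L)=\{X(Z):Z\in\mathcal L\}$.

**Lemma 6.** *Suppose all estimates have error at most $\gamma/8$. Then $\mathcal L$ consists of $\gamma/8$-certificates, and $\mathcal M_\gamma\subseteq X(\mathcal L)\subseteq\mathcal M$. If the algorithm reports complete, then $X(\mathcal L)=\mathcal M$.*

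*Proof.* Kept states are $\gamma/8$-certificates. By Theorem 1, so are all members of $\mathcal L$.

Let $Z^*=(R^*,P^*)$ be a $\gamma$-certificate, and consider a seed $F\subseteq R^*$. We claim that its run stays inside $Z^*$. While $Z\subseteq Z^*$, Lemma 2(a) gives
$$\partial_a(S_a,e)\le\partial_a(S_a^*,e)\le-\gamma\ \ (e\notin P^*),\qquad\partial_b(S_b,e)\ge\partial_b(S_b^*,e)\ge\gamma\ \ (e\in P\setminus R^*).\tag{5}$$
So no pair outside $P^*$ is proposed, and no pair outside $R^*$ is rejected. The final state is $3\gamma/8$-closed. By Lemma 3 it is a $3\gamma/8$-certificate, and it is kept.

The union of the final states over all seeds $F\subseteq R^*$ lies in $\mathcal L$ and has rejection set $R^*$. It gives the agents the same menus as $Z^*$, and these menus have unique best bundles. So its matching is $X(Z^*)$. By Lemma 1, $\mathcal M_\gamma\subseteq X(\mathcal L)$.

Now suppose the algorithm reports complete, and let $Z^*$ be any 0-certificate. Every nonnegative advantage that was examined has an estimate of at least $\gamma/2$, and every nonpositive one has an estimate of at most $-\gamma/2$. Thus (5), with 0 in place of $\gamma$, still keeps the run from any seed $F\subseteq R^*$ inside $Z^*$.

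Let $Z$ be the final state of such a run. Add to every utility the weight $t$ for each pair of $X(Z^*)$ and $-t$ for each other pair. For small $t>0$, the state $Z^*$ is a $t$-certificate of the new market, and $Z$ is $t$-closed there. Lemma 3 does not use the range $[0,1]$, so $Z$ is a $t$-certificate there. Letting $t\to0$ shows that $Z$ is a 0-certificate of the original market. Its estimates then have the right signs, so it is kept. The union argument above finishes the proof. ∎

The *exact version* of Algorithm 1 uses true advantages. It proposes when the advantage is positive, rejects when it is negative, and keeps the final states in which all signs are right.

**Corollary 1.** *If every menu has a unique best bundle, a utilitarian-optimal stable matching can be computed in polynomial time, using $O(qdm^2)$ value queries and one minimum cut.*

*Proof.* All advantages are nonzero. For small $\gamma$, Algorithm 1 with true advantages therefore coincides with its exact version and reports complete. In one run the menus of $v$ form a chain, so at most $|E_v|$ of them are nonempty. All runs together examine at most $2m(m+1)\le4m^2$ nonempty menus. Apply Lemma 5 with $\xi=0$. Read the vectors $\theta_v$ off one maximal chain, and maximize $\langle\sum_v\theta_v,x(Z)\rangle$. ∎

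### 3.2 Utilitarian Epoch Algorithm

The algorithm takes a tolerance $\gamma\in[0,1]$. Let $W^*_\gamma=\max_{X\in\mathcal M_\gamma}W(X)$ and
$$\mathrm{Reg}_\gamma(T)=\mathbb E\sum_{t=1}^T\big(W^*_\gamma-W(X_t)\big)^+.$$
The benchmark is the true optimum if $\gamma=0$, or if some optimal stable matching has margin $\gamma$. The positive part prevents unstable rounds from cancelling losses.

**Algorithm Description.** A feasible bundle $Y\subseteq E_v$ is itself a matching, so the platform can estimate $\mu_v(Y)$ by playing it. Let $\mathrm{Lattice}(\gamma',\alpha)$ denote Algorithm 1 at precision $\gamma'$, with advantages computed by Lemma 5. Each requested bundle is played $\lceil2\xi^{-2}\log(2Q/\alpha)\rceil$ times, where $\xi=\gamma'/(48q)$ and $Q=24qdm^2$.

Once $\mathcal L$ is known, we estimate the vectors in (4). Put $x_t=x(Z_t)$ and
$$\lambda=(m+1)\log(1+T)+2\log(4mT),\qquad\Sigma_t=\lambda I+\sum_{s<t}x_sx_s^\top,$$
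$$\hat\theta_{v,t}=\Sigma_t^{-1}\sum_{s<t}x_sy_{v,s},\qquad c_t(x)=3\sqrt{\lambda D}\,\|\Sigma_t^{-1/2}x\|_\infty.$$
The sums range over exploitation rounds, and $y_{v,s}$ is the reward of $v$. Define the index $U_{v,t}(Z)=\langle\hat\theta_{v,t},x(Z)\rangle+c_t(x(Z))$.

> **Algorithm 2: Utilitarian Epoch Algorithm**, with inputs $T$ and $\gamma$.
>
> - *Exploration phase.* For $l=0,1,\dots$, run $\mathrm{Lattice}(2^{-l},T^{-2})$. Stop when it reports complete or $2^{-l}\le\gamma$. Let $\mathcal L$ be the last output.
> - *Exploitation phase.* In each remaining round play $X(Z_t)$, where $Z_t$ maximizes $\sum_vU_{v,t}(Z)$ over $\mathcal L$. If $\mathcal L$ is empty, play the empty matching.

The bonus $c_t$ is a maximum of $2D$ linear functions, so each exploitation round takes $2D$ minimum cuts.

### 3.3 Analysis

**Within-side Minimum Preference Gap.** Let $\Delta$ be the smallest absolute advantage encountered by the exact version of Algorithm 1. Equivalently, $\Delta$ is the smallest gap between the best and second-best bundles in the at most $4m^2$ nonempty menus that it visits. A minimum over all comparisons of bundles would be of little use, since exponentially many numbers in $[0,1]$ cannot be well separated.

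**Lemma 7 (Error Probability).** *For $\gamma'\le1$ and $\alpha\le1/2$, $\mathrm{Lattice}(\gamma',\alpha)$ uses $O(q^3dm^2\gamma'^{-2}\log(m/\alpha))$ rounds. With probability at least $1-\alpha$, all its advantage estimates have error at most $\gamma'/8$. On this event it reports complete whenever $\gamma'\le\Delta$.*

*Proof.* Whatever the estimates are, at most $4m^2$ nonempty menus and $Q$ bundles are examined. Each bundle is chosen before its samples are drawn. Its sample mean therefore has error above $\xi$ with probability at most $\alpha/Q$. A union bound and Lemma 5 give the stated accuracy.

If $\gamma'\le\Delta$, induction shows that each run follows the exact version. All estimates then have absolute value at least $7\gamma'/8$. ∎

For $\delta\in(0,1]$, define
$$\Phi(\delta)=\min\Big\{m^{3/2}\sqrt T\log T,\ \frac{m^3\log(2m/\delta)}{\delta}\log T\Big\}.$$

**Lemma 8.** *Consider the regression above for any parameter with $\|\theta\|_2\le2$ and any adaptively chosen $x_t\in\{0,1\}^D$, where $D\le m+1$.*

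*(a) With probability at least $1-1/(4mT)$, we have $|\langle\hat\theta_t-\theta,x\rangle|\le c_t(x)$ for all $t$ and $x$.*

*(b) Every set $J$ of rounds satisfies $\sum_{t\in J}c_t(x_t)^2\le18D^2\lambda\log(1+|J|/\lambda)$.*

*(c) Suppose $r_t\ge0$ and $\sum_{t\in J}r_t^2\le C\lambda\log(1+|J|/\lambda)$ for all $J$, with $C=O(m^2)$. Then $\sum_tr_t=O(m^{3/2}\sqrt T\log T)$. If every positive $r_t$ is at least $\delta$, then $\sum_tr_t=O(\Phi(\delta))$.*

The proof is in Appendix A. Let $\delta$ be the least positive value of $W^*_\gamma-W(X)$ over stable $X$, or 1 if there is none. Put
$$T_0=\frac{q^3dm^2\log(mT)}{\max\{\Delta,\gamma\}^2}.$$

**Theorem 2.** *Consider any many-to-many gross substitutes market with $\mathcal M_\gamma\ne\emptyset$ and $\max\{\Delta,\gamma\}>0$. Algorithm 2 runs in polynomial time per round and satisfies*
$$\mathrm{Unst}(T)=O(T_0),\qquad\mathrm{Reg}_\gamma(T)=O\big(nT_0+n\,\Phi(\delta/n)\big).$$

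*Proof.* At most $T$ epochs begin, so all of them are accurate with probability at least $1-1/T$. On this event, exploration ends no later than the first epoch with $2^{-l}\le\max\{\Delta,\gamma\}$. Summing the geometric series in Lemma 7 bounds its length by $O(T_0)$. Lemma 6 gives $\mathcal M_\gamma\subseteq X(\mathcal L)\subseteq\mathcal M$, so every later matching is stable.

By (4) and Lemma 8(a), outside a further event of probability $1/T$,
$$u_v(Z)\le U_{v,t}(Z)\le u_v(Z)+2c_t(x(Z))\quad\text{for all }v,t\text{ and }Z\in\mathcal L.\tag{6}$$
Then $W^*_\gamma\le\sum_vU_{v,t}(Z_t)\le W(X_t)+2nc_t(x_t)$. Apply Lemma 8(b) and (c) to $r_t=(W^*_\gamma-W(X_t))^+/n$. Each exploration round costs at most $n$, and the failure events add at most $2n$ in expectation. ∎

**Remark 1.** With $\gamma=0$, the algorithm needs no knowledge of any gap. With $\gamma>0$, it competes with the true optimum as soon as that one matching has margin $\gamma$, whatever ties occur elsewhere.

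**Remark 2.** The one-to-one model of Hosseini and Zhang is obtained by rescaling utilities to $[1/2,1]$ and giving the empty bundle value 0. Then $\Delta$ is at least their rescaled within-side gap. With $N$ participants per side, $N+1$ rounds sample every bundle, so $q^3dm^2$ in $T_0$ can be replaced by $N$.

**Remark 3.** Standard two-armed lower bounds (Lattimore and Szepesvári, 2020, Chapters 15–16) explain the dependence on $T$ and the gaps. One agent facing two arms with gap $\Delta$ requires $\Omega(\Delta^{-2}\log T)$ unstable rounds. A $2\times2$ market with two stable matchings requires regret $\Omega(\delta^{-1}\log T)$, and $\Omega(\sqrt T)$ in the worst case.

## 4 Learning Maximin (Rawlsian) Stable Matching

We now maximize the utility of the worst-off participant. The exploration phase is unchanged.

### 4.1 Maximin Stable Matching

**Definition 4.1.** The Rawlsian welfare of $X$ is $M(X)=\min_v\mu_v(X_v)$. A *maximin stable matching* maximizes $M$ over $\mathcal M$. Put
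$$M^*_\gamma=\max_{X\in\mathcal M_\gamma}M(X),\qquad L^*_\gamma=\max_\pi\min_v\mathbb E_{X\sim\pi}\,\mu_v(X_v),$$
where $\pi$ ranges over lotteries on $\mathcal M_\gamma$. Clearly $L^*_\gamma\ge M^*_\gamma$.

**Computing a Maximin Stable Matching.** In a many-to-one market, the following adaptation of Gusfield's (1987) procedure leaves at most $m+1$ candidates.

> **Algorithm 3: Maximin Chain**, with inputs $\mathcal L$ and a score $s_a(Y)$ for every feasible bundle $Y$ of every agent $a$.
>
> Start at the largest member $Z$ of $\mathcal L$ and repeat:
> 1. Record $Z$, and pick an agent $a$ minimizing $s_a(X(Z)_a)$. Stop if $a$ is unmatched.
> 2. Let $X(Z)_a=\{e\}$. Move to the largest member of $\mathcal L$ inside $Z$ with $e\notin P$. Stop if there is none.

Step 2 deletes one rotation and its successors.

**Lemma 9.** *For every $Z^*\in\mathcal L$, some recorded $Z$ satisfies $\min_as_a(X(Z)_a)\ge\min_as_a(X(Z^*)_a)$ and $u_b(Z)\ge u_b(Z^*)$ for every arm $b$.*

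*Proof.* Take the last recorded $Z$ that contains $Z^*$. The arms have larger menus in $Z$, which gives the second claim.

Let $a$ be the agent picked at $Z$, and suppose $X(Z)_a\ne X(Z^*)_a$. These bundles have equal size by Lemma 3, so $X(Z)_a=\{e\}$ with $e\notin X(Z^*)$. Since $e\notin R\supseteq R^*$, we have $e\notin P^*$. Then the next recorded state exists and contains $Z^*$, a contradiction. So $a$ has the same bundle in both states, which gives the first claim. ∎

Under the assumption of Corollary 1, take $s_a=\mu_a$. The best recorded state is then a maximin stable matching, found in polynomial time.

### 4.2 Maximin Epoch Algorithm

We use a per-round regret, as Hosseini and Zhang do, and a long-run regret:
$$\mathrm{Reg}^{MM}_\gamma(T)=\mathbb E\sum_{t=1}^T\big(M^*_\gamma-M(X_t)\big)^+,\qquad\mathrm{Reg}^{LR}_\gamma(T)=TL^*_\gamma-\mathbb E\min_v\sum_{t=1}^T\mu_v((X_t)_v).$$

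In a many-to-one market, we also run the regression of Section 3.2 separately for each agent $a$ and each of its feasible bundles $Y$. This regression has $D=1$, and its feature indicates whether $a$ received $Y$. Let $s_{a,t}(Y)$ be its estimate plus its bonus at feature 1.

> **Algorithm 4: Maximin Epoch Algorithm.** Explore as in Algorithm 2. Then use one of two rules.
>
> - *Per-round rule, for many-to-one markets.* Run Algorithm 3 with scores $s_{a,t}$. Play the recorded state that maximizes $\min\{\min_as_{a,t}(X(Z)_a),\ \min_bU_{b,t}(Z)\}$.
> - *Long-run rule, for all markets.* Let $\ell_{s,v}$ be $U_{v,s}(Z_s)$ clipped to $[0,1]$, and let $\eta=\sqrt{8\log n/T}$. Take probabilities $\omega_{t,v}\propto\exp(-\eta\sum_{s<t}\ell_{s,v})$. Play a maximizer of $\sum_v\omega_{t,v}U_{v,t}(Z)$ over $\mathcal L$.

### 4.3 Analysis

**Maximin Welfare Gap.** Let $\delta^{MM}$ be the least positive value of $M^*_\gamma-M(X)$ over stable $X$, or 1 if there is none. No other gap between the utilities of different participants is needed.

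**Theorem 3.** *Under the assumptions of Theorem 2, both rules run in polynomial time per round and have $\mathrm{Unst}(T)=O(T_0)$.*

*(a) In many-to-one markets, the per-round rule has $\mathrm{Reg}^{MM}_\gamma(T)=O(T_0+\Phi(\delta^{MM}))$.*

*(b) In many-to-many markets, the long-run rule has $\mathrm{Reg}^{LR}_\gamma(T)=O(T_0+m^{3/2}\sqrt T\log T)$.*

*Proof.* Exploration and stability are handled as in Theorem 2. There are at most $4m$ regressions, so Lemma 8(a) holds for all of them outside an event of probability $1/T$.

(a) Apply Lemma 9 to a state in $\mathcal L$ that attains $M^*_\gamma$. Since scores and indices are optimistic, some recorded state has all its agent scores and arm indices at least $M^*_\gamma$. The same then holds for the played state.

So $r_t=(M^*_\gamma-M(X_t))^+$ is at most twice the largest bonus at the played state, and $r_t^2$ is at most four times the sum of the squared bonuses. The arms share one bonus, and the agents have at most $2m$ regressions. By Lemma 8(b), part (c) of that lemma applies with $C=72(D^2+2m)$.

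(b) Write $c_t=c_t(x_t)$, and let $T'$ be the number of exploitation rounds. Averaging over an optimal lottery and using (6) gives
$$\sum_v\omega_{t,v}u_v(Z_t)\ge L^*_\gamma-2c_t,\qquad u_v(Z_t)\le\ell_{t,v}\le u_v(Z_t)+2c_t.$$
For any losses in $[0,1]$, exponential weights satisfies $\sum_t\langle\omega_t,\ell_t\rangle\le\min_v\sum_t\ell_{t,v}+\sqrt{T\log n}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Therefore
$$\min_v\sum_tu_v(Z_t)\ge T'L^*_\gamma-4\sum_tc_t-\sqrt{T\log n}.$$
Lemma 8(b) and (c) bound $\sum_tc_t$. ∎

## 5 Impossibility Results

Our results restrict per-round Rawlsian welfare to many-to-one markets, assume gross substitutes, and require a gap or a margin. This section shows why. Utilities here lie in $[0,O(k)]$ and can be rescaled.

**Theorem 4.** *(a) Finding a maximin stable matching in a many-to-many gross substitutes market is NP-hard, even if every menu has a unique best bundle.*

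*In each of the following cases there is a family of many-to-one markets of size $O(k)$ on which $2^{\Omega(k)}$ rounds are needed, even without noise, to find with probability $1/2$ a $\frac14$-stable matching whose utilitarian welfare is at least $W_0^*-\frac14$.*

*(b) Every stable matching has margin $1/2$, and every participant chooses from every menu exactly as a known gross substitutes utility would.*

*(c) All utilities are gross substitutes, and ties are allowed.*

*Proof.* A *switch* is an even cycle of pairs, split into perfect matchings $Y^0$ and $Y^1$. Its agents prefer their pair in $Y^0$, and its arms prefer their pair in $Y^1$. Suppose $E$ is a disjoint union of switches, each participant may hold one pair per switch, and utilities are additive with positive pair values. Such utilities satisfy (1).

A participant with no pair in one of its switches blocks with the neighbor who ranks it first there. Conversely, neither $Y^0$ nor $Y^1$ is blocked. So the stable matchings are exactly the independent choices of $Y^0$ or $Y^1$ in each switch.

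(a) We reduce from monotone 3SAT, in which each clause has at most three literals, all of the same sign (Garey and Johnson, 1979). Make an arm for each positive clause and an agent for each negative clause. For each variable, make a switch through all its clauses, inserting new participants so that no two clauses are adjacent.

A clause with $j$ literals values its two pairs in each switch at $2/j$ and $1/j$. New participants use the values 3 and 2. Read $Y^1$ as true. A clause receives 1 if it is unsatisfied and at least $4/3$ otherwise. So the maximin value exceeds 1 exactly when the formula is satisfiable.

(b) Take $k$ switches of length four that share only one arm $b$, with pair values 2 and 1. All $2^k$ stable matchings have welfare $6k$, and they give $b$ different bundles. Choose one of these bundles uniformly at random and raise its utility by $1/2$.

Before this change, all gains were nonzero integers and every best bundle won by at least 1. So choices are unchanged, the $\frac14$-stable matchings are the same $2^k$ matchings, and each has margin $1/2$. Only the hidden one has high enough welfare. Until its bundle is played, the observations are those of the unmodified market. Thus $r$ rounds give success probability at most $(r+1)2^{-k}$.

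(c) We adapt the matroid parity construction of Jensen and Korte (1982). Let $k$ be even. Gadget $i\le k$ has agents $a_i,a_i',h_i,h_i'$ and arms $c_i,c_i'$. Each takes at most one partner and receives 0 when unmatched. Their utilities are
$$a_i:\ b\,(1),\ c_i\,(1);\qquad c_i:\ a_i\,(3),\ h_i'\,(2),\ h_i\,(1);\qquad h_i:\ c_i\,(10),\ c_i'\,(1),$$
and symmetrically with primed and unprimed names exchanged.

The arm $b$ has capacity $k$. Call a team *paired* if it is a union of $k/2$ couples $\{a_i,a_i'\}$, and choose a paired team $Y^*$ uniformly at random. Let $\mu_b(Y)=k-1$ for paired $Y\ne Y^*$, and $\mu_b(Y)=|Y|$ for every other feasible team. Distinct paired teams share at most $k-2$ members. So $\mu_b$ is the rank function of a sparse paving matroid, restricted to sets of size at most $k$. Matroid rank functions satisfy (1), and a cardinality restriction preserves (1) (Murota, 2016).

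Utilities are integers, so $\frac14$-stable matchings are stable. Consider the total utility of one gadget in a stable matching.

- If it sends no agent to $b$, stability forces $a_ic_i$ and $a_i'c_i'$. The total is 8.
- If it sends only one, say $a_i$, stability forces $a_i'c_i'$ and $h_i'c_i$. The total is 8.
- If it sends both, the total is at most 24, attained by $h_ic_i$ and $h_i'c_i'$.

Give $b$ the team $Y^*$ and complete the gadgets as listed. This matching is stable, since the agents $a_i,a_i'$ are indifferent between their arms, and its welfare is $17k$. Any stable matching that gives $b$ another team has welfare at most $17k-1$. As in (b), $r$ rounds give success probability at most $(r+1)/\binom k{k/2}$. ∎

## 6 Concluding Remarks

A gross substitutes utility can take exponentially many numbers to describe, but its restriction to the lattice of stable matchings has at most $m+1$ parameters. This makes welfare-optimal stable matching computable and learnable in markets where participants are matched to groups.

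Several questions remain. The optimal dependence on $m$, $d$ and $q$ is open. Our algorithms are centralized and assume truthful feedback. It would also be useful to replace $\Delta$ by a gap that depends only on the nearly stable matchings, without supplying a tolerance in advance.

## Appendix A. Additional Proofs and Technical Lemmas

A *neighbor* of a bundle is a feasible bundle obtained from it by one addition, one deletion or one swap.

### A.1 The Proof of Lemma 1

In a certificate, each pair outside $X$ lies in the menu of one endpoint, and each pair in $X$ lies in both menus. So a $\beta$-certificate gives margin $\beta$.

Conversely, let $X\in\mathcal M_\beta$. Let $R$ consist of the pairs outside $X$ whose arm has gain at most $-\beta$, and let $P=X\cup R$. Then every neighbor of $X_v$ within $S_v$ has utility at most $\mu_v(X_v)-\beta$.

Take a feasible $Y\subseteq S_v$ other than $X_v$, and apply (1) to an element of their symmetric difference. This gives a neighbor $X'\subseteq S_v$ of $X_v$ and a feasible $Y'\subseteq S_v$ that is closer to $X_v$ than $Y$ is, with
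$$\mu_v(Y)\le\mu_v(Y')+\mu_v(X')-\mu_v(X_v)\le\mu_v(Y')-\beta.$$
Induction on the size of the symmetric difference gives $\mu_v(Y)\le\mu_v(X_v)-\beta$. ∎

### A.2 The Proof of Lemma 2

(a) Apply (1) to a best bundle $X\subseteq S'$ containing $e$ and a best bundle $Y\subseteq S-e$. Then $X-e+e'\subseteq S'-e$, and $e\in Y+e-e'\subseteq S$. Rearranging gives the claim.

(b) Suppose $e\in X\setminus X'$ and $p_e=p'_e$. The exchange (1) does not decrease $f(X)+f(X')$, and it does not increase $p(X)+p'(X')$. This contradicts uniqueness. If $|X|<|X'|$, the transfer (2) gives the same contradiction. ∎

### A.3 The Proof of Lemma 5

Fix a menu $S$, and write $\hat f$ for the estimates of $f=\mu_v$. Start from $G=\emptyset$. While some feasible addition from $S$ increases $\hat f$, make the one with the largest estimate.

We first bound the error of this greedy procedure, following Oki and Sakaue (2024). Let $h(G)=\max\{f(Y):G\subseteq Y\subseteq S\}$. Suppose $e$ is added, $Y$ attains $h(G)$, and $e\notin Y$. By (1),
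$$f(G+e)+f(Y)\le f(G+e')+f(Y+e-e'),$$
and the greedy rule gives $f(G+e')\le f(G+e)+2\xi$. So each addition lowers $h$ by at most $2\xi$.

At termination, $f(G+e)\le f(G)+2\xi$ for all $e\in S\setminus G$. Repeated use of (2) gives $h(G)\le f(G)+2\xi(q-|G|)$. Altogether, $f(G)\ge h(\emptyset)-2q\xi$.

Define $\hat\partial_v(S,e)$ by replacing $f$ with $\hat f$ and restricting both maxima to $G$ and its neighbors in $S$. Divide the bundles in $S$ into two classes according to whether they contain $e$. In its own class, $G$ is within $2q\xi$ of optimal. Let $Y$ be optimal in the other class. Applying (1) to $G$ and $Y$ at $e$ gives a neighbor $G'$ of $G$ in that class with
$$f(G')\ge f(Y)+f(G)-h(\emptyset)\ge f(Y)-2q\xi.$$
So each maximum is estimated to within $(2q+1)\xi\le3q\xi$. The procedure uses at most $1+q+2(q+1)d\le6qd$ values. ∎

### A.4 The Proof of Lemma 8

For any $k$ feature vectors, comparing the determinant with the trace gives
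$$\log\det\Big(I+\lambda^{-1}\sum xx^\top\Big)\le D\log(1+k/\lambda).\tag{7}$$

(a) Abbasi-Yadkori et al. (2011, Theorem 2) show that, with probability at least $1-\alpha$, for all $t$,
$$\|\hat\theta_t-\theta\|_{\Sigma_t}\le\sqrt{\log\det(\Sigma_t/\lambda)+2\log(1/\alpha)}+\sqrt\lambda\,\|\theta\|_2.$$
For $\alpha=1/(4mT)$, the right side is at most $3\sqrt\lambda$ by (7). Now use Cauchy–Schwarz and $\|z\|_2\le\sqrt D\|z\|_\infty$.

(b) Define $\Sigma_t^J\preceq\Sigma_t$ using only the rounds in $J$, and let $z_t=x_t^\top(\Sigma_t^J)^{-1}x_t$. Then $z_t\le D/\lambda\le1$, so
$$c_t(x_t)^2\le9\lambda Dz_t\le18\lambda D\log(1+z_t).$$
By the matrix determinant lemma, $\sum_{t\in J}\log(1+z_t)$ equals the left side of (7) for the rounds in $J$.

(c) We have $\lambda=O(m\log T)$, and the first bound follows from Cauchy–Schwarz. For the second, let $J=\{t:r_t>0\}$ and $y=|J|/\lambda$. Then $y\delta^2\le C\log(1+y)\le C\sqrt y$, so $y\le C^2/\delta^4$. Hence
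$$\sum_tr_t\le\frac1\delta\sum_{t\in J}r_t^2\le\frac{C\lambda}{\delta}\log\Big(1+\frac{C^2}{\delta^4}\Big).$$
∎

## Appendix B. Sample Complexity

We first show that small idiosyncratic match values make $\Delta$ inverse polynomial. The proof is an isolation argument in the style of Beier and Vöcking (2006). It must account for the fact that the visited menus depend on the perturbation. Nothing in this appendix needs utilities to lie in $[0,1]$.

**Theorem 5.** *Let $\mu_v(Y)=f_v(Y)+\sum_{e\in Y}w_{v,e}$, where the $f_v$ are arbitrary gross substitutes utilities and the $w_{v,e}$ are independent with densities at most $\phi$. Then $\Pr(\Delta<s)\le8dm^2\phi s$ for all $s>0$.*

*Proof.* Almost surely there are no ties. Each step of an exact run then depends only on the best bundles in the current menus.

Fix a seed, an arm $b$ and a pair $e\in E_b$, and condition on all weights except $w=w_{b,e}$. For menus containing $e$, we have $\partial_b(S,e)=w+c(S)$, where $c(S)$ does not depend on $w$. Consider the reference run in which $b$ chooses its best bundle containing $e$ whenever $e$ is available. This run does not depend on $w$, and it gives $b$ at most $d$ menus containing $e$.

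The actual run agrees with the reference run up to and including the first state, if any, at which $\partial_b(S_b,e)<0$. Afterwards the menu of $b$ only grows, so by Lemma 2(a) this advantage cannot move back toward zero. Hence, if $|\partial_b(S_b,e)|<s$ at any state, then $|w+c(S)|<s$ for one of the reference menus. This has probability at most $2d\phi s$.

For an agent, use the reference run in which it always chooses its best bundle without $e$. The runs agree until the advantage of $e$ first becomes positive. Afterwards the menu only shrinks, and the advantage cannot decrease. The same bound follows.

A union bound over $m+1$ seeds and $2m$ weights completes the proof. ∎

In the last theorem, welfare means $W$ in a many-to-many market, or either $W$ or $M$ in a many-to-one market.

**Theorem 6.** *Let $\varepsilon,\gamma\in(0,1]$ and $\alpha\in(0,1/2]$. In every gross substitutes market, with ties allowed, each of the following can be found in polynomial time with probability at least $1-\alpha$.*

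*(a) If $\mathcal M_\gamma\ne\emptyset$: an exactly stable matching whose welfare is at least that of every member of $\mathcal M_\gamma$, less $\varepsilon$. The number of rounds is*
$$O\Big(\Big(\frac{q^3dm^2}{\gamma^2}+\frac{n^2m^3}{\varepsilon^2}\Big)\log\frac m\alpha\Big).$$

*(b) With no further assumption: an $\varepsilon$-stable matching whose welfare is at least that of every member of $\mathcal M_\varepsilon$, less $\varepsilon$. The number of rounds is $\mathrm{poly}(m)\,\varepsilon^{-2}\log^2(1/\alpha)$.*

*Proof.* (a) Run $\mathrm{Lattice}(\gamma,\alpha/2)$. Then sample the at most $m+1$ members of one maximal chain of $\mathcal L$ until, with probability at least $1-\alpha/4$, all utilities on the chain are known to within $\varepsilon/(4n(2m+1))$. By (4), each $u_v(Z)$ is one chain value plus at most $m$ differences of consecutive chain values. We thus obtain linear estimates that are within $\varepsilon/(4n)$ of $u_v$ on all of $\mathcal L$.

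For $W$, maximize the sum of these estimates by a minimum cut.

For $M$, also estimate all agent bundles to within $\varepsilon/4$, with probability at least $1-\alpha/4$, and use these estimates as scores in Algorithm 3. By Lemma 9, some recorded state is within $\varepsilon/2$ of optimal in $\mathcal L$. Choosing among the recorded states by estimated welfare loses at most $\varepsilon/2$ more.

(b) Let $\eta=\varepsilon/(8m)$, and draw the $w_{v,e}$ independently and uniformly from $[-\eta,\eta]$. Simulate the perturbed market by adding these known weights to the rewards. Gains change by at most $2\eta\le\varepsilon$. So the stable matchings of the perturbed market include $\mathcal M_\varepsilon$ and are contained in $\mathcal M_{-\varepsilon}$. There is at least one, since every gross substitutes market has a stable matching (Eguchi et al., 2003). Welfare changes by at most $2m\eta=\varepsilon/4$.

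By Theorem 5, the perturbed market has $\Delta\ge\gamma':=\eta/(8dm^2)$ with probability at least $1/2$. Try up to $k=\lceil\log_2(3/\alpha)\rceil$ independent perturbations, running $\mathrm{Lattice}(\gamma',\alpha/(3k))$ on each, until one run reports complete. By Lemmas 6 and 7, with probability at least $1-2\alpha/3$ this yields all stable matchings of one perturbed market.

Optimize over them as in (a), with accuracy $\varepsilon/2$ and error probability $\alpha/3$. The total loss in true welfare is at most $\varepsilon/4+\varepsilon/2+\varepsilon/4=\varepsilon$. ∎
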